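\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{An Ordinal Lower Bound for Fictitious Play\\ with Mixed or Regularized Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karlin conjectured that fictitious play (FP) converges at rate $O(t^{-1/2})$ in zero-sum games. The known counterexamples rely on exact identities among the payoffs.

This paper shows that, if players may mix between tied best responses, the conjecture fails on an open set of games. We study $n\times n$ preemption games, $n\ge3$, which are defined only by the order of their payoffs and include every weighted rock-paper-scissors game. On an open subset of full measure in this class, some run of FP from the empty history has duality gap $\Theta(t^{-1/n})$, and no run is slower. The same construction determines the rate of regularized FP, which has no ties to break. In every such preemption game, for every strongly convex H\"older regularizer and step sizes proportional to $t^{-\alpha}$, $0\le\alpha<1/2$, the worst rate over initial scores is $\Theta(t^{-\max\{\alpha,1/n\}})$.
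\end{abstract}

\section{Introduction}
In a zero-sum game with payoff matrix $A\in\R^{n\times n}$, the row player picks $x$ in the simplex $\Delta_n$ to maximize $x^\top Ay$, and the column player picks $y\in\Delta_n$ to minimize it. The quality of a pair of strategies is measured by
\[
\gap(x,y)=\max_i\,(Ay)[i]-\min_j\,(A^\top x)[j],
\]
which vanishes exactly at Nash equilibria. In \emph{fictitious play} (FP)~\cite{brown}, both players repeatedly best respond to the past:
\begin{equation}\label{eq:fp}
x_t\in\argmax_{x\in\Delta_n}\ \sum_{s<t}x^\top Ay_s,\qquad
y_t\in\argmin_{y\in\Delta_n}\ \sum_{s<t}x_s^\top Ay .
\end{equation}
As in~\cite{hs}, this definition allows any mixture of tied best responses. We call Brown's original version, which only selects vertices, \emph{pure} FP.

The gap of the averaged strategies is $O(t^{-1/(2n-2)})$ by Robinson's argument~\cite{robinson,shapiro}, and Karlin~\cite{karlin} conjectured $O(t^{-1/2})$. Daskalakis and Pan~\cite{dp} obtained $\Omega(t^{-1/n})$ on the identity matrix by breaking ties adversarially. Wang~\cite{wang} obtained $\Omega(t^{-1/3})$ in a $10\times10$ game with no ties after the first step. Abernethy, Lazarsfeld and Wibisono~\cite{alw26} extended this to $\Theta(t^{-1/k})$ with $(k+1)^2-5$ actions.

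All three proofs need exact relations among the payoffs. Wang, for example, solves a matrix equation so that three copies of rock-paper-scissors undo each other's progress, and an arbitrarily small perturbation can violate that equation. This raises a basic question:
\begin{quote}
\emph{Is slow convergence an artifact of tuned payoffs, or does it persist on an open set of games?}
\end{quote}

For the dynamics~\eqref{eq:fp} it persists, with the same exponent as in~\cite{dp}. In a \emph{preemption game} the players choose dates from interleaved lists. Each prefers being first to being second and, given who is first, prefers to act later. These conditions define an open cone of zero-sum games. For $n\ge3$ we prove two results.
\begin{enumerate}
\item In every game of an open, full-measure subset of this cone, some run of~\eqref{eq:fp} has gap $\Theta(t^{-1/n})$. No run is slower (Theorem~\ref{thm:zero}).
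\item In every game of the cone, FP with a strongly convex H\"older regularizer and step sizes proportional to $t^{-\alpha}$, $0\le\alpha<1/2$, has gap $\Theta(t^{-\max\{\alpha,1/n\}})$ from the worst initial scores (Theorem~\ref{thm:main}). This covers Hedge and lazy gradient descent.
\end{enumerate}
Thus no exponent $\alpha\in[0,1/2)$ restores Karlin's rate for all initial scores. For $1/n\le\alpha<1/2$, the standard adversarial bound $O(t^{-\alpha})$ is attained by self-play in one fixed game.

The payoffs are not tuned, but the run is. The first result chooses the mixtures at ties adversarially, and the second chooses the initial scores. We prove nothing about typical initial scores. We also leave open whether pure FP satisfies Karlin's bound in almost every game. The first result shows that a proof would have to use the purity of the actions, and not only the best-response property.

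\subsection{Related work}
\paragraph{Analysis of fictitious play}
Karlin's rate holds for positive diagonal matrices with lexicographic tie-breaking~\cite{alw21}, and for weighted rock-paper-scissors when the two players play identically~\cite{lpsw}. Like these papers, we track an energy that grows when actions switch. Nesting loops and undoing the progress of the inner loop is the idea behind~\cite{dp,wang,alw26}. Our upper bound adapts Robinson's induction.

\paragraph{Sliding orbits}
Continuous-time FP is a piecewise linear Hamiltonian flow~\cite{ovs}. In a family of $3\times3$ games, van Strien and Sparrow~\cite{vss} studied a periodic orbit along which both players are indifferent between two actions. They found nearby orbits that wind around it for prescribed lengths of time. Our construction nests this geometry to depth $n-1$ and shadows it in discrete time, using a fixed-point argument of Poincar\'e--Miranda type.

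\paragraph{Regularized dynamics}
Regularized FP is also known as follow-the-regularized-leader or vanishingly smooth FP~\cite{bf}. Bailey and Piliouras~\cite{bp} proved the rate $O(t^{-1/2})$ for constant-step gradient descent in $2\times2$ games with a unique interior equilibrium. Large constant steps in symmetric rock-paper-scissors are treated in~\cite{lpsw}.

\section{Preliminaries}
\subsection{Notations}
Label the actions by $\Omega=\{0,\dots,2n-1\}$, read modulo $2n$. Even labels are rows and odd labels are columns. A profile $p=(x,y)$ is a vector in $\R^\Omega$. Let $\cP_S$ be the set of profiles supported on $S$, and let $\cP=\cP_\Omega$. Define the skew-symmetric matrix $J$ by $J(x,y)=(Ay,-A^\top x)$, and put
\[
M(z)=\max_{p\in\cP}\langle p,z\rangle,\qquad\text{so that}\qquad \gap(p)=M(Jp).
\]
The \emph{depth} $D_l(z)$ of action $l$ is the highest score among the actions of its owner, minus $z[l]$. The subspace $L_S$ consists of the vectors that are constant on the rows in $S$ and constant on the columns in $S$. Unit vectors are written $e_l$.

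In the proofs, $c$, $C$, $O(\cdot)$ and $\asymp$ refer to positive constants depending only on $A$. Starred versions may also depend on the regularizer, on $\alpha$, and on the parameter $\theta$ of Section~\ref{sec:hard}. For FP, all of them can be taken uniform over compact sets of preemption games. In the theorems, asymptotic notation refers to $t\to\infty$ with everything else fixed.

\subsection{Scores and gains}
A \emph{run} from initial scores $z_0$ is a sequence satisfying
\begin{equation}\label{eq:run}
p_t\in\argmax_{p\in\cP}\{\langle p,z_t\rangle-w_th(p)\},\qquad z_{t+1}=z_t+Jp_t,\qquad w_t=(t+1)^\alpha .
\end{equation}
We consider two cases.
\begin{itemize}
\item \emph{FP}: $h=0$ and $\alpha=0$. With $z_0=0$ this is~\eqref{eq:fp}.
\item \emph{Regularized FP}: $0\le\alpha<1/2$, and $h(x,y)=h_1(x)+h_2(y)$ is strongly convex and H\"older continuous on $\cP$. The run is unique and depends continuously on $z_0$. A constant factor in the step size $1/w_t$ is absorbed into $h$. Negative entropy gives Hedge, and the squared norm gives lazy gradient descent.
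\end{itemize}
The average $\bar p_t=\frac1t\sum_{s<t}p_s$ satisfies $t\,\gap(\bar p_t)=M(z_t-z_0)$, so it suffices to follow $M(z_t)$.

For real $t$, let $z(t)$ be the linear interpolation of the scores and let $p(t)=p_{\lfloor t\rfloor}$. The \emph{gain} of round $t$, and of a time interval $W$, is
\[
g_t=\langle p_{t+1}-p_t,z_{t+1}\rangle-w_{t+1}\bigl(h(p_{t+1})-h(p_t)\bigr)\ge0,\qquad G(W)=\int_Wg_{\lfloor t\rfloor}\,dt .
\]
The \emph{mass} of action $l$ on $W$ is $\int_Wp(t)[l]\,dt$. An action is \emph{dormant} on $W$ if its depth is at least the length of $W$ throughout $W$.

\begin{lemma}\label{lem:basic}
There is $\beta>1$ such that the following hold along every run.
\begin{enumerate}
\item[(a)] $\langle p(t),z(t)\rangle\ge M(z(t))-O_*(w_t)$, and $p(t)[l]=O_*\bigl((1+D_l(z(t))/w_t)^{-\beta}\bigr)$.
\item[(b)] $M(z(t'))-M(z(t))=G([t,t'])+O_*(w_{t'})$ for $t\le t'$.
\item[(c)] $g_t=O_*(1/w_t)$. For regularized FP, also $g_t\ge c_*w_t|p_{t+1}-p_t|^2$.
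\item[(d)] If all but one of some player's actions are dormant on $W$, then $G(W)=O_*(1)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. We often use the following consequence of (a). If an action has depth at least $c|t-t_0|$ on an interval ending at $t'$, for some $t_0$, then its mass there is $O_*(w_{t'})$.

\section{Preemption games}
Let $\cC_n$ be the open cone of games such that
\begin{equation}\label{eq:order}
J[l+1,l]<J[l+3,l]<\dots<J[l+2n-1,l]\qquad\text{for every }l\in\Omega .
\end{equation}
Reading labels as dates gives the preemption games of the introduction. One example is
\[
J[i,l]=\tfrac12\operatorname{sign}(l-i)-b_i+b_l\quad(i-l\text{ odd}),\qquad 1>b_0>\dots>b_{2n-1}\ge0 .
\]
This is the zero-sum form of an all-pay auction with prize $1$ and interleaved bids. For $n=3$, every weighted rock-paper-scissors game belongs to $\cC_3$: label the actions so that $l-1$ beats $l$ and $l+3$ draws with $l$.

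Condition~\eqref{eq:order} is used through the following restatement.

\begin{fact}\label{fact:dom}
Let $i\ne j$ belong to one player. Then $J[j,l]-J[i,l]\ge c$ for every opposing action $l$ outside the arc that runs forward from $i$ to $j$.
\end{fact}

A set $S\subseteq\Omega$ is \emph{alternating of order $k$} if it has $2k$ elements whose parities alternate around the circle. For $s\in S$, let $s^-$ and $s^+$ be its predecessor and successor in $S$. Let $\delta_S$ be the absolute value of the determinant of $\left(\begin{smallmatrix}A_S&\mathbf 1\\ \mathbf 1^\top&0\end{smallmatrix}\right)$, where $A_S$ is the subgame on $S$.

\begin{lemma}\label{lem:eq}
Let $S$ be alternating.
\begin{enumerate}
\item[(a)] There is a unique $p_S\in\cP_S$ with $Jp_S\in L_S$. It is positive on $S$, and $\delta_S>0$.
\item[(b)] If $X$ is supported on $S$ and each player's entries sum to $\tau$, then $|X-\tau p_S|\le C\dist(JX,L_S)$.
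\item[(c)] Put $\pi_S=\delta_Sp_S$. Then $\pi_S[s]$ depends only on $S\setminus\{s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order one is trivial. Otherwise, $JX\in L_S$ means that $\sum_lB[s,l]X[l]=0$ for all $s\in S$, where $B[s,l]=J[s^+,l]-J[s^-,l]$ and $l$ ranges over the elements of $S$ with the parity of $s$. For each parity, $B$ has positive off-diagonal entries by Fact~\ref{fact:dom}, and its columns sum to zero. By the Perron--Frobenius theorem its kernel is spanned by a positive vector. Hence the linear system for $p_S$ is nonsingular, which gives (a) and (b). By Cramer's rule, $\pi_S[s]$ is the absolute value of a minor of the bordered matrix that omits action $s$. This gives (c).
\end{proof}

Define the \emph{amplitude} of $z$ in $S$ by
\[
\cE_S(z)=\delta_S\max_{q\in\cP_S}\langle q-p_S,z\rangle\asymp\dist(z,L_S).
\]
For $q\in\cP_S$ we have $\langle p_S,Jq\rangle=-\langle q,Jp_S\rangle=-\langle p_S,Jp_S\rangle=0$. Suppose the actions outside $S$ have positive depth and mass $O_*(w_{t'})$ on $[t,t']$. Then Lemma~\ref{lem:basic}(b) yields
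\begin{equation}\label{eq:amp}
\cE_S(z(t'))-\cE_S(z(t))=\delta_S\,G([t,t'])+O_*(w_{t'}).
\end{equation}

Every alternating set of order at least two carries a periodic orbit made of smaller alternating sets. For $s\in S$, define
\[
S\langle s\rangle=S\setminus\{s^-,s\},\qquad \omega_{S,s}=-e_s/\pi_S[s].
\]
At the \emph{corner} $\omega_{S,s}$, only $s$ is behind, and $\cE_S=1$.

\begin{lemma}\label{lem:poly}
There is $\ell_{S,s}>0$ with the following property. For $E>0$ and small $\zeta\in L_{S\langle s\rangle}$, there are unique $\tau,E'$ such that
\begin{equation}\label{eq:side}
E\,\omega_{S,s}+\tau\,(Jp_{S\langle s\rangle}+\zeta)\equiv E'\omega_{S,s^-}\pmod{L_S}.
\end{equation}
They are linear in $E$ and continuous in $\zeta$, with $\tau=(1+O(|\zeta|))\ell_{S,s}E$ and $E'=(1+O(|\zeta|))E$.
\end{lemma}
\begin{proof}
Let $T=S\langle s\rangle$. The quotient $L_T/L_S$ has basis $e_s,e_{s^-}$. In it, $Jp_T\equiv\xi e_s-\xi'e_{s^-}$, where
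\[
\xi=(Jp_T)[s]-(Jp_T)[s^{--}]>0,\qquad \xi'=(Jp_T)[s^+]-(Jp_T)[s^-]>0
\]
by Fact~\ref{fact:dom}. The functional $\langle p_S-p_T,\cdot\rangle$ vanishes on $L_S$ and on $Jp_T$, so $\pi_S[s]\xi=\pi_S[s^-]\xi'$. Call this number $1/\ell_{S,s}$ and solve the two coordinates of~\eqref{eq:side}.
\end{proof}

For order two we need an angle on this polygon. Let $S$ have rows $r,r'$ and columns $l,l'$, labelled so that $J[r,l]-J[r,l']-J[r',l]+J[r',l']=\delta_S$. The quotient by $L_S$ has coordinates $u=z[r]-z[r']$ and $v=z[l]-z[l']$. Suppose $\dot z=Jq$, where $q-p_S=\xi(e_r-e_{r'})+\xi'(e_l-e_{l'})$. Then $\dot u=\delta_S\xi'$ and $\dot v=-\delta_S\xi$, so
\begin{equation}\label{eq:angle}
v\dot u-u\dot v=\delta_S\langle q-p_S,z\rangle .
\end{equation}

\begin{fact}\label{fact:angle}
For a path avoiding $(u,v)=0$, the starting ray and the integral of $(v\,du-u\,dv)/\cE_S^2$ determine the final ray and the number of turns. The side from $\omega_{S,s}$ to $\omega_{S,s^-}$ contributes $\ell_{S,s}$.
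\end{fact}
\begin{proof}
By homogeneity, the form is the differential of a strictly monotone function of the lifted polar angle. On the given side, $\cE_S$ and both sides of~\eqref{eq:angle} equal $1$.
\end{proof}

\section{A Slow Run for Fictitious Play}\label{sec:hard}
Fix $n\ge3$, $A\in\cC_n$, and $\gamma$ with $\max\{\alpha,1/n\}\le\gamma<1/2$. We construct a run with gap $\Theta(t^{-\gamma})$. Section~\ref{sec:derive} gives the motivation, Section~\ref{sec:run} defines the run, and Section~\ref{sec:proof} proves the rate. Section~\ref{sec:zero} removes the initial scores for FP in generic games.

\subsection{Deriving the run}\label{sec:derive}
The run follows the polygon of $\Omega$. Along each side it winds about $\nu$ times around the polygon of a subgame of order $n-1$, and so on down to order two. If the innermost amplitude is $E$, the outermost is $R\approx E\nu^{n-2}$.

Each innermost turn takes time $E$ and gains a constant. Reaching amplitude $R$ therefore takes time $t\approx RE$, and the gap is about $1/E$. We need $E\gtrsim\nu$, so that $\nu$ turns do not change $E$ by much, and $E\gtrsim w_t$, so that regularization does not blur the polygon. These constraints allow $E\approx t^{\max\{\alpha,1/n\}}$.

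The difficulty is to stop the inner amplitudes from accumulating the gains. A \emph{move} replaces an action $i\in S$ by an action $j$ of the same player lying between $i$ and $i^+$, giving an alternating set $S'$. Consider scores at which $S\cap S'$ is tied at the top, $i$ has depth $d^-$, and $j$ has depth $d^+$. This point is a corner for both $S$ and $S'$. By Lemma~\ref{lem:eq}(c), passing from $S$ to $S'$ multiplies the amplitude by $d^+/d^-$. So the timing of $j$'s arrival can cancel the accumulated gain, and no identity among payoffs is needed. We choose all these timings at once by a fixed-point theorem.

\subsection{The run}\label{sec:run}
Four constants are chosen in order: $\theta$ small depending only on $A$, then $K$ large, then $\kappa$ small, then an integer $m_0$ large. Define $\rho\in(0,1]$ by $2+(n-2)\rho=1/\gamma$. For $m\ge m_0$ put
\[
\nu_m=\kappa m^\rho,\qquad \epsilon_k=\theta^{-2k}/\nu_m\quad(2\le k\le n-1),
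\]
suppressing $m$ in $\epsilon_k$. We take $m_0$ so large that $\epsilon_{n-1}\le\theta$ and $\nu_{m+1}\le(1+\theta)\nu_m$.

\paragraph{Phases}
We define a tree of phases. A phase $a$ of level $k$ has an alternating support $S_a$ of order $k$. The root has support $\Omega$ and infinitely many children, with supports $\Omega\langle0\rangle,\Omega\langle-1\rangle,\dots$. They are grouped into \emph{laps} of $2n$ phases, numbered $m=m_0,m_0+1,\dots$, and descendants inherit the lap number. A phase with support $S\langle s\rangle$, whose parent has support $S$, has weight $\ell_a=\ell_{S,s}$.

The phases of each level are numbered $a=1,2,\dots$. The supports $S_a$ and $S_{a+1}$ will differ by a move, in which $i_a$ leaves and $j_a$ enters. If $S_1=S\langle s\rangle$, we define $i_0,j_0$ using $S_0=S\langle s^+\rangle$. A phase $a$ of level $2\le k\le n-1$ has children $b$ with supports
\[
S_a\langle j_{a-1}\rangle,\ S_a\langle j_{a-1}^-\rangle,\ S_a\langle j_{a-1}^{--}\rangle,\ \dots,\ S_a\langle i_a^+\rangle .
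\]
The number of full turns in this list is chosen so that
\[
\Lambda_a:=\sum_b\ell_b=\frac{\ell_a}{\theta\epsilon_k}+O(1).
\]
Consecutive children differ by a move. This also holds across parents, since $S_{a+1}\langle j_a\rangle=S_a\langle i_a\rangle$ and $S_{a+1}\langle j_a^+\rangle=S_a\langle i_a^+\rangle$. In particular, $S_b=S\langle s\rangle$ implies $i_{b-1}=s^-$ and $j_b=s$. Level one serves only to define $\Lambda_a$ at level two.

\paragraph{Unknowns}
For each of the finitely many moves $(S,i,j)$, fix linear coordinates on $L_S$, one of which is $z[j]-z[i]$. Also fix a linear projection $\Pi$ onto $L_S$ that preserves $z[j]-z[i]$. A phase $a$ uses those of $(S_a,i_a,j_a)$.

Each phase of level $2\le k\le n-1$ has an unknown $\zeta_a\in L_{S_a}$ with coordinates in $[-\epsilon_k,\epsilon_k]$, and a velocity $V_a=Jp_{S_a}+\zeta_a$. Each phase of level two has two more unknowns, $\lambda_a\in[1-\theta,1+\theta]$ and $\mu_a\in[1-2\theta,1+2\theta]$.

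The unknowns determine a duration $\tau_a$ for every such phase, from the top down. For the children of the root, iterate~\eqref{eq:side} starting from amplitude $R_{m_0}=m_0\nu_{m_0}^{n-2}$. Let $R_m$ be the amplitude at the start of lap $m$. For the children of a phase $a$ of level $3\le k\le n-1$, iterate~\eqref{eq:side} from the unique initial amplitude for which $\sum_b\tau_b=\tau_a$. This gives $a$ an initial and a final amplitude. At level two, define these to be $\lambda_a\tau_a/\Lambda_a$ and $\mu_a\tau_a/\Lambda_a$. Phase $a$ occupies $[t_{a-1},t_a]$, where $t_a=\tau_1+\dots+\tau_a$. Put
\[
d_a^-=\frac{\text{final amplitude of }a}{\pi_{S_a}[i_a]},\qquad
d_a^+=\frac{\text{initial amplitude of }a+1}{\pi_{S_{a+1}}[j_a]},\qquad
o_a=d_a^-e_{i_a}+d_a^+e_{j_a},
\]
with $d_0^-=d_0^+$.

In lap $m$, let $E_n=R_m$ and $E_k=\theta\epsilon_kE_{k+1}$. For all values of the unknowns, every amplitude within a phase $a$ of level $k$ is $(1+O(\theta))E_k$, and
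\begin{equation}\label{eq:sizes}
\tau_a=(1+O(\theta))\ell_aE_{k+1},\qquad E_k\asymp\theta\epsilon_k\tau_a,\qquad d_a^\pm\asymp E_k,\qquad |d_a^+-d_a^-|=O(\theta E_k).
\end{equation}
Indeed, the root amplitude changes by a factor $1+O(\theta)$ per lap. A phase of level $k\ge3$ has $O(1/(\theta\epsilon_k))$ children, and each changes its amplitude by a factor $1+O(\theta^2\epsilon_k)$. All its amplitudes are therefore $(1+O(\theta))\tau_a/\Lambda_a$. At level two this holds by definition. Downward induction gives the first three estimates in~\eqref{eq:sizes}, and Lemma~\ref{lem:eq}(c) gives the last.

Let $Z^k$ be the continuous path with velocity $V_a$ during each phase $a$ of level $k$. Start it at $Z^{n-1}(0)=R_{m_0}\omega_{\Omega,0}$ and $Z^{k-1}(0)=Z^k(0)-o_0$, with $o_0$ taken at level $k$. At level two define the \emph{targets} $P_a=Z^2(t_a)-o_a$. Finally, let $z$ be a run from $z_0=P_0$.

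\paragraph{Residuals}
Put
\[
r_a=\sum_b\tau_bV_b+o_a-o_{a-1}-\tau_aV_a\quad(\text{level }k\ge3),\qquad r_a=z(t_a)-P_a\quad(\text{level }2).
\]
In the first case $r_a\in L_{S_a}$ by~\eqref{eq:side}. The residual of a coordinate of $\zeta_a$ is the same coordinate of $\Pi r_a$. With $E=\tau_a/\Lambda_a$, the residuals of $\mu_a$ and $\lambda_a$ are respectively
\[
\cE_{S_a}(z(t_a))-\mu_aE\qquad\text{and}\qquad I_a-\Lambda_a,\quad\text{where}\quad
I_a=\int_{t_{a-1}}^{t_a}\frac{v\dot u-u\dot v}{\max\{\cE_{S_a}(z),E/2\}^2}\,dt .
\]

\begin{lemma}\label{lem:fix}
The unknowns and the run can be chosen so that every unknown with a positive residual is at its upper limit, and every unknown with a negative residual is at its lower limit.
\end{lemma}
\begin{proof}
For regularized FP, each residual is a continuous function of finitely many unknowns. Add each residual to its unknown and clip the sum to the allowed interval. This is a continuous self-map of a countable product of compact intervals. It has a fixed point by the Schauder--Tychonoff theorem.

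For FP, keep the same phases and apply this argument to $h(p)=|p|^2/N$. Let $N\to\infty$ along a subsequence on which every unknown and every $p_t$ converges. The limit is a run of FP. The residuals converge, so the two implications persist.
\end{proof}

Fix such a choice. We will use it in the form
\begin{equation}\label{eq:sign}
r_a=-\tau_a\zeta_a+O(E_k)\quad\Longrightarrow\quad\Pi r_a=0 .
\end{equation}
A positive residual would put a coordinate of $\zeta_a$ at $\epsilon_k$. Since $E_k=O(\theta\epsilon_k\tau_a)$, the residual would then be negative. The other sign is symmetric.

\subsection{Lower bound proof}\label{sec:proof}
Lemma~\ref{lem:skeleton} shows that the paths $Z^k$ have the intended leading actions. Lemma~\ref{lem:phase} shows that the run passes from one target to the next, and Lemma~\ref{lem:gain} shows that it gains enough on the way. The following estimate controls the actions involved in a move.

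\begin{fact}\label{fact:hand}
Let a score path have speed $O(1)$, and let $i,j$ belong to one player. Suppose that $D_i\ge cE$ and $|z[i]-z[j]|=O(\theta E)$ at time $t_0$. Suppose also that $z[i]-z[j]$ grows at rate at least $c$ as $t$ moves away from $t_0$ along an interval. Then $D_j\ge c'(E+|t-t_0|)$ on that interval.
\end{fact}
\begin{proof}
We have $D_j=D_i+z[i]-z[j]\ge\max\{0,cE-C|t-t_0|\}+c|t-t_0|-C\theta E$, and $\theta$ is small.
\end{proof}

\begin{lemma}\label{lem:skeleton}
During a phase $a$ of level $2\le k\le n-1$, the depths in $Z^k(t)$ are as follows. They vanish on $S_a$. They satisfy $D_{i_{a-1}}\asymp t-t_{a-1}$ and $D_{j_a}\asymp t_a-t$. All others are at least $c\tau_a$. Moreover, $|Z^k-Z^{n-1}|=O(\theta R_m)$ during lap $m$.
\end{lemma}
\begin{proof}
For $k=n-1$ this is~\eqref{eq:side}. Assume it at level $k\ge3$, and take a phase $a$ of that level. By~\eqref{eq:side}, the displacement $Z^{k-1}(t)-Z^{k-1}(t_{a-1})$ stays within $O(E_k)$ of $L_{S_a}$. The perturbations $\zeta_b$ contribute $O(\epsilon_{k-1}\tau_a)=O(E_k)$ to it. Lemma~\ref{lem:eq}(b) therefore gives
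\[
Z^{k-1}(t)-Z^{k-1}(t_{a-1})=(t-t_{a-1})Jp_{S_a}+O(E_k).
\]
By~\eqref{eq:sign}, $r_a=0$. This holds for all $a$, so $Z^{k-1}(t_a)=Z^k(t_a)-o_a$, and $|Z^{k-1}-Z^k|=O(\epsilon_k\tau_a)$ during phase $a$.

Modulo $L_{S_a}$, the path $Z^{k-1}$ thus starts at the required multiple of $\omega_{S_a,j_{a-1}}$ and follows the sides~\eqref{eq:side}. This gives the claimed comparisons within $S_a$. It remains to show that each action outside $S_a$ has depth at least $cE_k$. For actions other than $i_{a-1},j_a$, this follows from closeness to $Z^k$. By Fact~\ref{fact:dom}, $j_a$ gains on $i_a$, and $j_{a-1}$ gains on $i_{a-1}$, at rate at least $c$ throughout the phase. Using~\eqref{eq:sizes}, apply Fact~\ref{fact:hand} backward from $t_a$ to bound the depth of $j_a$, and forward from $t_{a-1}$ to bound that of $i_{a-1}$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $a$ be a phase of level two in lap $m$, and put $E=\tau_a/\Lambda_a$ and $w=w_{t_a}$. Suppose that $z(t_{a-1})=P_{a-1}$ and
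\begin{equation}\label{eq:room}
w+\nu_m\le E/K .
\end{equation}
Then $z(t_a)=P_a$. Throughout the phase, $\cE_{S_a}(z)=(1+O(\theta))E$, $|z-Z^2|=O(\epsilon_2\tau_a)$, and the actions outside $S_a$ have depth at least $\theta E$. Moreover, $I_a=\Lambda_a$, and the gain of the phase is $O_*(\nu_m)$.
\end{lemma}
\begin{proof}
Write $S,i,j,i',j'$ for $S_a,i_a,j_a,i_{a-1},j_{a-1}$. Put $f(t)=z(t)[j]-z(t)[i]$ and $f_0=d_a^--d_a^+=O(\theta E)$. By Lemma~\ref{lem:skeleton}, $f(t_{a-1})\le-c\tau_a<f_0$. Let $t^*$ be the first time in the phase at which $f=f_0$, or $t_a$ if there is none. Let $q(t)\in\cP_S$ be obtained from $p(t)$ by moving each player's weight outside $S$ to that player's best action in $S$.

\emph{Step 1: estimates up to $t^*$.}
Let $t\le t^*$. Suppose that on $[t_{a-1},t]$ the mass outside $S$ is at most $E$ and $E/2\le\cE_S(z)\le2E$. Applying Lemma~\ref{lem:eq}(b) to $\int q$ gives, on this interval,
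\begin{equation}\label{eq:line}
z(s)=P_{a-1}+(s-t_{a-1})Jp_S+O(E)=Z^2(s)+O(\epsilon_2\tau_a).
\end{equation}
By Lemma~\ref{lem:skeleton}, every action outside $S$ then has depth at least $c\tau_a$, except possibly $i'$ in the first half of the phase and $j$ in the second half. Such deep actions have weight $O_*(w/\tau_a)$ at each time. By Fact~\ref{fact:dom}, $z[j']-z[i']$ grows at rate at least $c$ in the first half, and $f$ does so in the second half.

Fact~\ref{fact:hand} now gives $D_{i'}(z(s))\ge c(E+s-t_{a-1})$. Since $D_j\ge-f$ and $f(t)\le f_0$, there is a constant $C_1$ such that
\[
D_j(z(s))\ge\theta E+c(t'-s)\qquad\text{for }s\le t':=t-C_1\theta E .
\]
Up to time $t'$, the actions outside $S$ therefore have depth at least $\theta E$ and total mass $O_*(w)$.

Cut this period into $O_*(\nu_m)$ intervals of length at most $\theta E$. At the start of each, one of $|u|,|v|$ is at least $cE$, and it stays above $\theta E$ on the interval. By Lemma~\ref{lem:basic}(d), the gain up to $t'$ is $O_*(\nu_m)$. Then~\eqref{eq:amp} and~\eqref{eq:room} give
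\begin{equation}\label{eq:flat}
\cE_S(z(s))=\lambda_aE+O_*(E/K)\qquad(t_{a-1}\le s\le t').
\end{equation}
At most $C_1\theta E$ units of time remain. For large $K$, we conclude that $\cE_S(z)=(1+O(\theta))E$ on all of $[t_{a-1},t]$, and that the outside mass is $O(\theta E)$. These bounds are strictly better than those assumed. By continuity, they hold with $t=t^*$.

\emph{Step 2: $j$ does not arrive early.}
Let $\sigma=\zeta_a[j]-\zeta_a[i]$, whose residual is $f(t_a)-f_0$. Let $\psi=(Jp_S)[j]-(Jp_S)[i]\ge c$. Since $Z^2(t_a)[j]=Z^2(t_a)[i]$, equation~\eqref{eq:line} gives
\[
f(t^*)=-\psi(t_a-t^*)-\sigma\tau_a+O(E).
\]
Suppose $t^*<t_a$. Then $f(t^*)=f_0$, so $\sigma\le C\theta\epsilon_2<\epsilon_2$ and $t_a-t^*=O(\epsilon_2\tau_a)$. In this short time, the actions outside $S\cup\{j\}$ keep depth at least $c\tau_a$, so $f$ keeps increasing. The residual of $\sigma$ is then positive, contradicting Lemma~\ref{lem:fix}. Hence $t^*=t_a$. Now~\eqref{eq:line} and~\eqref{eq:sign} give $\Pi r_a=0$, and in particular $f(t_a)=f_0$.

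\emph{Step 3: the angle.}
Use Step 1 with $t=t_a$. Before $t'$ the leading actions lie in $S$, so Lemma~\ref{lem:basic}(a) gives $\delta_S\langle q-p_S,z\rangle=\cE_S(z)+O_*(w)$. The outside mass and the final $C_1\theta E$ units of time contribute $O(\theta)$ to $I_a$. By~\eqref{eq:angle} and~\eqref{eq:flat},
\[
I_a=\bigl(1+O_*(1/K)\bigr)\Lambda_a/\lambda_a+O(\theta).
\]
As $K$ and $\Lambda_a$ are large, this is below $\Lambda_a$ if $\lambda_a=1+\theta$, and above it if $\lambda_a=1-\theta$. Lemma~\ref{lem:fix} forces $I_a=\Lambda_a$. By Fact~\ref{fact:angle}, $z(t_a)$ lies on the ray of $\omega_{S,i}$ modulo $L_S$.

\emph{Step 4: the amplitude.}
It follows that $i$ has depth at least $cE$ at $t_a$. Since $f(t_a)=O(\theta E)$, action $j$ has depth at least $c'E$ on all of $[t',t_a]$. The bounds on depths, mass and gain from Step 1 therefore extend to $t_a$, and so does~\eqref{eq:flat}. Thus $\cE_S(z(t_a))/E$ lies strictly between $1-2\theta$ and $1+2\theta$, and Lemma~\ref{lem:fix} forces it to equal $\mu_a$. Together with Step 3, this gives $r_a\in L_S$. Hence $r_a=\Pi r_a=0$.
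\end{proof}

\begin{lemma}\label{lem:gain}
Assume the hypotheses of Lemma~\ref{lem:phase}. For FP, assume also that the entries of $A$ are linearly independent over $\mathbb Q$. Then the gain of the phase is at least $c_*\nu_m$.
\end{lemma}
\begin{proof}
The number of turns made by $(u,v)$ is of order $\Lambda_a\asymp_*\nu_m$.

For regularized FP, take one crossing of $u=0$ in each turn except the first and last. Within time $cE$ of such a crossing $t$, the column player is nearly pure, so $u$ is monotone with $|\dot u|\ge c$. By Lemma~\ref{lem:basic}(a), the row player puts weight at least $2/3$ on different actions at times $t-C_*w_t$ and $t+C_*w_t$. These windows are disjoint, and $w_s\asymp w_t$ on each, since $t\ge cE\ge cKw$. Lemma~\ref{lem:basic}(c) and the Cauchy--Schwarz inequality give a gain of at least $c_*$ per window.

For FP, only $S$ is played, and the path crosses the four half-axes in turn, at times $\xi_1<\xi_2<\cdots$. Let $\ell_b$ be the weight of the quadrant traversed between $\xi_{b-1}$ and $\xi_b$. Put $N_b=\lceil\xi_b\rceil$. The player who switches at $\xi_b$ uses the old action before round $N_b$ and the new one after it. Let $\xi_b'$ be $N_b$ plus the weight on the old action in round $N_b$. Then $\xi_b\le N_b\le\xi_b'\le\xi_b+1$.

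One coordinate vanishes at both $\xi_{b-1}$ and $\xi_{b+1}$. The old action drives it away from zero for total time $\xi_b'-\xi_{b-1}$, and the new action drives it back for total time $\xi_{b+1}-\xi_b'$. The speeds are those in Lemma~\ref{lem:poly}. Therefore
\[
Y_b:=\frac{N_b-N_{b-1}}{\ell_b}\ \le\ \frac{\xi_b'-\xi_{b-1}}{\ell_b}\ =\ \frac{\xi_{b+1}-\xi_b'}{\ell_{b+1}}\ \le\ Y_{b+1},
\qquad Y_b=\cE_S(z(\xi_b))+O(1).
\]
The ratio $\ell_b/\ell_{b+1}$ is a ratio of two payoff differences involving four distinct entries, so it is irrational. Hence $Y_b<Y_{b+1}$. Since $\ell_{b+4}=\ell_b$, integrality gives $Y_{b+4}\ge Y_b+1/\ell_b$. Summing over turns and using~\eqref{eq:amp} proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $A\in\cC_n$. Consider either FP with mixing allowed at ties $(\alpha=0)$, or regularized FP with a strongly convex H\"older regularizer and $0\le\alpha<1/2$. Put $\gamma_0=\max\{\alpha,1/n\}$.
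\begin{enumerate}
\item[(i)] Every run satisfies $\gap(\bar p_t)=O(t^{-\gamma_0})$.
\item[(ii)] For every $\gamma\in[\gamma_0,1/2)$, some run from suitable initial scores satisfies $\gap(\bar p_t)=\Theta(t^{-\gamma})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~\ref{app:upper}. For (ii), in the case of FP, assume first that the entries of $A$ are linearly independent over $\mathbb Q$.

Let $T_m$ be the starting time of lap $m$. We show by induction on $m$ that~\eqref{eq:room} holds and that all targets are hit. Suppose this is true before lap $m$. An earlier lap $m'$ has $\asymp_*\nu_{m'}^{n-3}$ phases of level two. By Lemmas~\ref{lem:phase} and~\ref{lem:gain}, its gain is $\asymp_*\nu_{m'}^{n-2}$. By Lemma~\ref{lem:skeleton}, $\cE_\Omega(z(T_m))=(1+O(\theta))R_m$. For $m>m_0$, apply~\eqref{eq:amp} with $S=\Omega$. Its error term is $O_*(R_m/K)$ by~\eqref{eq:room} in the previous lap, and can be absorbed. Hence
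\[
R_m\asymp_* m_0\nu_{m_0}^{n-2}+\sum_{m_0\le m'<m}\nu_{m'}^{n-2}\asymp m\nu_m^{n-2}.
\]
For $m=m_0$ this holds by definition. It follows that $E_2\asymp_*m$ in lap $m$, and that
\[
T_{m+1}\le C_*m^2\nu_m^{n-2}=C_*\kappa^{n-2}m^{1/\gamma}.
\]
Since $\alpha\le\gamma$ and $\rho\le1$, we obtain
\[
w_{T_{m+1}}+\nu_m\le\bigl(C_*\kappa^{(n-2)\gamma}+\kappa\bigr)m .
\]
None of these constants depends on $\kappa$, $m_0$ or $m$. For small $\kappa$, condition~\eqref{eq:room} therefore holds throughout lap $m$. Applying Lemma~\ref{lem:phase} to its phases in order completes the induction.

During lap $m$, the quantity $t+1$ is of order $m^{1/\gamma}$, and $\cE_\Omega(z(t))\asymp R_m$ is of order $m^{1/\gamma-1}$. Hence, for some $B$,
\begin{equation}\label{eq:uniform}
|z_0|\le B,\qquad B^{-1}t^{1-\gamma}\le\cE_\Omega(z_t)\le Bt^{1-\gamma}\quad(t\ge1).
\end{equation}

For FP, $B$ is uniform over compact subsets of $\cC_n$, because irrationality was used only to make an inequality strict. Approximate an arbitrary $A\in\cC_n$ by games with rationally independent entries. A subsequence of their runs converges coordinatewise to a run of FP on $A$ that satisfies~\eqref{eq:uniform}.

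Finally, $\langle p_\Omega,z_t\rangle$ is constant, so $t\,\gap(\bar p_t)=\cE_\Omega(z_t)/\delta_\Omega+O(|z_0|)$.
\end{proof}

\subsection{Starting from zero}\label{sec:zero}
Wang~\cite{wang} produces initial scores with an extra action, whose payoffs must be matched to the run. We instead run FP backward. In a generic preemption game this reaches the empty history.

\begin{lemma}\label{lem:back}
Let $\mathcal K\subset\cC_n$ be compact and $R\ge1$. For every $A\in\mathcal K$ outside a closed null set, the following holds. Each $z$ with $\cE_\Omega(z)\le R$ is reached, modulo $L_\Omega$, by a finite run of FP from $0$.
\end{lemma}
\begin{proof}
Every $z'$ has a predecessor. Indeed, the minimax theorem provides $p\in\argmax_{q\in\cP}\langle q,z'-Jp\rangle$, and then $z'-Jp$ leads to $z'$. Extend $z$ backward forever. The amplitude $\cE_\Omega$ does not increase along this sequence, so it has a limit.

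Every profile is a best response to $0$. By Lemma~\ref{lem:eq}, $\{Jp:p\in\cP\}$ contains a neighborhood of $0$ modulo $L_\Omega$. So we are done if the limit is zero.

Otherwise, compactness modulo $L_\Omega$ gives a limit of time shifts. It is a run indexed by $\mathbb Z$ with constant amplitude in $(0,R]$, and all its gains vanish. The support $S_t$ of $p_t$ thus has depth zero at both $t$ and $t+1$, so $Jp_t\in L_{S_t}$. By Fact~\ref{fact:dom}, $S_t$ is alternating, and hence $p_t=p_{S_t}$. By Lemma~\ref{lem:eq}(b) for $\Omega$, every action is played in every $CR$ consecutive rounds.

Some action $l$ has positive depth at time $0$. Let $t_1<0<t_2$ be the nearest integer times at which its depth is zero. Then $t_2-t_1=O(R)$, and $l\notin S_t$ for $t_1\le t<t_2$. Choosing $s_t\in S_t$ with the parity of $l$ gives
\[
\sum_{t_1\le t<t_2}\bigl((Jp_{S_t})[s_t]-(Jp_{S_t})[l]\bigr)=0 .
\]
There are finitely many equations of this form, and each is continuous in $A$. Adding $\eta$ to all payoffs of $l$ changes no $p_{S_t}$, and changes the left side by $-\eta(t_2-t_1)$. So each equation defines a closed null set.
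\end{proof}

\begin{theorem}\label{thm:zero}
For every $n\ge3$ there is an open set $\mathcal O_n\subset\cC_n$, whose complement in $\cC_n$ has Lebesgue measure zero, with the following property. For each $A\in\mathcal O_n$, some run of~\eqref{eq:fp}, with mixing allowed at ties, has $\gap(\bar p_t)=\Theta(t^{-1/n})$. Every run has $\gap(\bar p_t)=O(t^{-1/n})$.
\end{theorem}
\begin{proof}
Let $\mathcal K\subset\cC_n$ be a closed ball. By~\eqref{eq:uniform}, the runs of Theorem~\ref{thm:main} with $\gamma=1/n$ have initial amplitudes bounded uniformly over $\mathcal K$. Outside a closed null set, Lemma~\ref{lem:back} reaches their initial scores from $0$, modulo $L_\Omega$. Adding a vector of $L_\Omega$ changes neither best responses nor amplitudes, so the two runs can be concatenated. From $z_0=0$ we have $t\,\gap(\bar p_t)=\cE_\Omega(z_t)/\delta_\Omega$, and a finite prefix does not affect the rate.

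Cover $\cC_n$ by the interiors of countably many such balls, remove the exceptional set from each, and let $\mathcal O_n$ be the union. The upper bound is Theorem~\ref{thm:main}(i).
\end{proof}

\appendix
\section{Omitted Proofs}
\subsection{Lemma~\ref{lem:basic}}\label{app:basic}
Let $\Phi_t(p)=\langle p,z_t\rangle-w_th(p)$.

(a) Since $h$ is bounded, $\Phi_t(p_t)=M(z_t)+O_*(w_t)$, which gives the first claim. Let $h$ be H\"older with exponent $\beta'\in(0,1)$. Moving the weight of $l$ to a leading action cannot increase $\Phi_t$, so
\[
p_t[l]\,D_l(z_t)\le C_*w_t\,p_t[l]^{\beta'} .
\]
Take $\beta=1/(1-\beta')$. Both claims extend to real times, because scores move by $O(1)$ per round and $w_t\ge1$.

(b) Skew-symmetry gives $\Phi_{t+1}(p_{t+1})-\Phi_t(p_t)=g_t-(w_{t+1}-w_t)h(p_t)$. Sum over $t$. Fractional rounds contribute $O_*(1)$ by (c).

(c) Adding $\Phi_t(p_t)-\Phi_t(p_{t+1})\ge0$ to $g_t$ gives
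\begin{equation}\label{eq:gup}
g_t\le\langle p_{t+1}-p_t,Jp_t\rangle-(w_{t+1}-w_t)\bigl(h(p_{t+1})-h(p_t)\bigr).
\end{equation}
For regularized FP, strong convexity gives $g_t\ge c_*w_t|p_{t+1}-p_t|^2$. Also $w_{t+1}-w_t\le1/w_t$, since $\alpha<1/2$. Together with~\eqref{eq:gup}, these imply $|p_{t+1}-p_t|=O_*(1/w_t)$ and $g_t=O_*(1/w_t)$. For FP both bounds are immediate.

(d) Let $W$ have length $L$, which we may assume is at least $1$. Say the column player has a single non-dormant action $l$. By (a), $y_t=e_l+\eta_t$ with $|\eta_t|=O_*(w_t/L)$. Then
\[
\langle p_{t+1}-p_t,Jp_t\rangle=x_{t+1}^\top A(e_l-\eta_{t+1})-x_t^\top A(e_l-\eta_t)+(x_{t+1}-x_t)^\top A(\eta_t+\eta_{t+1}).
\]
The first two terms telescope, and the third is $O_*(1/L)$. The last term of~\eqref{eq:gup} sums to $O_*(1)$ by summation by parts, since $w_{t+1}-w_t$ is monotone and bounded. \qed

\subsection{Theorem~\ref{thm:main}(i)}\label{app:upper}
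Let $T\ge1$ and $w=w_{2T}$. Let $W\subset[T,2T]$ be an interval of length $L\ge1$ on which all actions outside a set $S$ are dormant. Let $k$ be the smaller of the numbers of rows and columns in $S$. We prove by induction on $|S|$ that
\begin{equation}\label{eq:upper}
G(W)=O_*(L^{1-1/k}).
\end{equation}
For $k=1$ this is Lemma~\ref{lem:basic}(d). For $L\le C_*w^k$ it follows from Lemma~\ref{lem:basic}(c). Assume now that $k\ge2$ and $L>C_*w^k$ for a large $C_*$. The weight outside $S$ is $O_*(w/L)$ at each time in $W$.

Suppose $S$ is not alternating. Then two consecutive elements $i,j$ of $S$ belong to one player. By Fact~\ref{fact:dom}, $z[j]-z[i]$ grows at rate at least $c$ on $W$. Its absolute value is therefore at least $c|t-t_0|$ for some $t_0\in W$. Apart from an interval of length $O(1)$, the points at distance between $2^r$ and $2^{r+1}$ from $t_0$ can be covered by $O(1)$ intervals of length at most $c'2^r$, on each of which $i$ or $j$ is dormant. By induction, their gains are bounded by a geometric series, whose sum gives~\eqref{eq:upper}.

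Suppose $S$ is alternating. Cut $W$ into equal intervals of length $L'\asymp L^{1-1/k}$, and note that $w=O(L')$. If no action of $S$ is dormant on one of them, then $\cE_S(z)=O(L')$ there. By~\eqref{eq:amp} and $\cE_S\ge0$, the total gain up to the end of the last such interval is $O_*(L')$. Each later interval has an additional dormant action, so the induction hypothesis applies with $k-1$. Hence
\[
G(W)=O_*\bigl(L'+L\,(L')^{-1/(k-1)}\bigr)=O_*(L^{1-1/k}).
\]

Taking $S=\Omega$ and summing over dyadic $T$ gives $G([0,t])=O_*(t^{1-1/n})$. Lemma~\ref{lem:basic}(c) also gives $G([0,t])=O_*(t^{1-\alpha})$. By Lemma~\ref{lem:basic}(b), $M(z_t)\le M(z_0)+O_*(t^{1-\gamma_0})$, as required. \qed

\end{document}
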